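# Variational Convexity, Quasiconvexity and Simple Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth isotropic integrands with bounded second derivatives, on a smooth, bounded, simply connected planar domain, strong quasiconvexity at a matrix is shown to be equivalent to variational strong convexity of the integral at the corresponding affine map. Subgradients are taken in a weak Hilbert norm, growth is measured in the energy norm, and the two moduli agree. The equivalence fails on an annulus, where a strongly polyconvex integral of maps into $\mathbb R^4$ need not even be prox-regular. The main step is to prove that the energy–momentum tensor of concentrating energy is positive semidefinite. For rank-one convex isotropic elasticity on such simply connected domains, small data then give uniqueness among equilibria of small energy whose gradients lie in any prescribed compact range.

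**Keywords:** *variational convexity, prox-regularity, quasiconvexity, attentive localization, concentration, uniqueness in nonlinear elasticity*

## 1 Introduction and main results

A function is variationally convex when, near a given point and subgradient, its subgradient mapping is that of a convex minorant. Rockafellar introduced the property in [14]. In [15] he graded it by a level $s$, related it to prox-regularity, and asked how much of the theory survives in Hilbert space. Abstract characterizations in that setting are given in [9]. The basic nonconvex problems of infinite dimensions, the multiple integrals of the calculus of variations, have their own substitute for convexity, namely Morrey's quasiconvexity [11]. This paper connects the two notions for isotropic integrals in the plane. The connection turns out to depend on the topology of the domain.

Throughout, $\Omega\subset\mathbb R^2$ is a bounded connected open set with $C^\infty$ boundary and outer unit normal $\nu$. The integrand satisfies
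$$W\in C^\infty(\mathbb R^{N\times2}),\qquad \sup|D^2W|<\infty. \tag{1.1}$$
Matrices carry the Frobenius inner product. Fix $A\in\mathbb R^{N\times 2}$ and put
$$G_B(P)=W(B+P)-W(B)-DW(B)\cdot P,\qquad G=G_A. \tag{1.2}$$
Let $R$ be rotation by a right angle. We call $W$ *isotropic at $A$* if, for some $N\times N$ matrix $\Lambda$,
$$G(e^{t\Lambda}Pe^{-tR})=G(P)\quad\text{for all } P \text{ and all } t\in\mathbb R. \tag{1.3}$$
This holds at $A=0$ when $W(FQ)=W(F)$ for all rotations $Q$. For $N=2$ it holds at $A=I$ when $W$ is a frame-indifferent isotropic stored energy. We call $W$ *quasiconvex at $A$ at level $s$* if
$$\int G(\nabla\varphi)\ \ge\ \frac s2\int|\nabla\varphi|^2\quad\text{for all }\varphi\in C_c^\infty(\mathbb R^2;\mathbb R^N). \tag{1.4}$$
Strong quasiconvexity at $A$ means that this holds for some $s>0$.

Let $X$ be the Hilbert space dual to $H^2(\Omega;\mathbb R^N)$. Then $H^1_0\subset L^2\subset X$, and $X^*=H^2$ is a space of loads, embedded compactly in $C^{1/2}(\overline\Omega)$. For $u\in L^2$ the pairing is $\langle v,u\rangle=\int v\cdot u$. We write $\|\cdot\|$ for the $L^2$ norm. The function to be studied is
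$$f(u)=\int_\Omega\big(W(A+\nabla u)-W(A)\big)\ \text{ for } u\in H^1_0(\Omega;\mathbb R^N),\qquad f=\infty\ \text{ elsewhere in }X. \tag{1.5}$$

A load $v$ is a regular subgradient, $v\in\widehat\partial f(u)$, if $f(u')\ge f(u)+\langle v,u'-u\rangle+o(\|u'-u\|_X)$. The set $\partial f(u)$ consists of the weak limits of sequences $v_k\in\widehat\partial f(u_k)$ with $u_k\to u$ and $f(u_k)\to f(u)$. Given neighborhoods $\mathcal X$ and $\mathcal V$ of the origins in $X$ and $X^*$, and $\rho>0$, the $f$-attentive localization of $\partial f$ is
$$\mathcal L=\{(u,v)\in\mathcal X\times\mathcal V : v\in\partial f(u),\ f(u)<\rho\}. \tag{1.6}$$

We use the definitions of [15], with the level measured in the energy norm. Each of them requires $0\in\partial f(0)$ and refers to some localization (1.6). The function $f$ is *variationally $s$-convex* at $0$ for $0$ if there is a closed proper function $\widehat f$, with domain in $H_0^1$ and with $\widehat f-\frac s2\|\nabla\cdot\|^2$ convex on $H^1_0$, such that
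$$\mathcal L=(\mathcal X\times\mathcal V)\cap\operatorname{gph}\partial\widehat f,\qquad \widehat f\le f\text{ on }\mathcal X,\qquad \widehat f(u)=f(u)\text{ for }(u,v)\in\mathcal L. \tag{1.7}$$
It has *uniform quadratic growth at level $s$* if
$$f(u')\ge f(u)+\langle v,u'-u\rangle+\frac s2\|\nabla(u'-u)\|^2\quad\text{for }(u,v)\in\mathcal L,\ u'\in\mathcal X\cap H^1_0. \tag{1.8}$$
It is *prox-regular* if (1.8) holds with the last term replaced by $-\frac r2\|u'-u\|_X^2$ for some $r$.

A weak norm on $X$ is needed for these notions to say anything new. In the norm of $H_0^1$ the function $f$ is $C^1$, so variational convexity would be convexity near $0$. Rescaling test functions would then make $f$ convex everywhere.

**Theorem 1** (quasiconvexity as variational convexity). *Let $\Omega$ be simply connected, and let $W$ satisfy (1.1) and (1.3). For $s>0$ consider the following properties.*

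(a) *$f$ is variationally $s$-convex at $0$ for $0$.*

(b) *$f$ has uniform quadratic growth at level $s$ at $0$ for $0$.*

(c) *$W$ is quasiconvex at $A$ at level $s$.*

*Then* (a)$\Rightarrow$(b)$\Rightarrow$(c) *at the same level, and* (c) *implies* (a) *at every level $s'\in(0,s)$, with $\mathcal X=X$. Under* (c), *for $\rho$ and then $\mathcal V$ small enough, each $v\in\mathcal V$ belongs to exactly one pair $(u,v)\in\mathcal L$. This $u$ is the global minimizer of $f-\langle v,\cdot\rangle$ and is a classical solution of*
$$-\operatorname{div}DW(A+\nabla u)=v\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.9}$$

Thus the suprema of the positive levels in (a), (b) and (c) coincide. No convexity condition is imposed on $W$ at matrices other than $A$. No regularity beyond finite energy is assumed of the competing points $u$.

The proof also gives a statement in classical terms. Let $GL^+(2)$ be the set of $2\times2$ matrices with positive determinant.

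**Corollary** (uniqueness at small energy). *Let $\Omega$ be simply connected. Let $W$ be a smooth, rank-one convex, frame-indifferent and isotropic function on $GL^+(2)$, with $W(I)=0$ and $W\ge c\operatorname{dist}^2(\cdot,SO(2))$ for some $c>0$. For every compact neighborhood $\mathcal K\subset GL^+(2)$ of $I$ there is $\eta>0$ with the following property. If $\|v\|_{C^{1/2}}+\|g-\mathrm{id}\|_{C^{2,1/2}}<\eta$, then the problem*
$$-\operatorname{div}DW(\nabla y)=v\ \text{ in }\Omega,\qquad y=g\ \text{ on }\partial\Omega$$
*has exactly one solution $y\in C^2(\overline\Omega)$ with $\nabla y\in\mathcal K$ everywhere and $\int_\Omega W(\nabla y)<\eta$.*

This covers, for example, the compressible neo-Hookean energy $\frac12|F|^2-1-\log\det F$.

Property (c) makes no reference to $\Omega$, and (a) concerns only states of arbitrarily small energy. Nevertheless the hypothesis on $\Omega$ in Theorem 1 cannot be dropped.

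**Theorem 2** (counterexample on an annulus). *Let $\Omega=\{1<|x|<2\}$, $N=4$ and $A=0$. There is an integrand $W$ satisfying (1.1) and (1.3), with $W-\frac12|F|^2$ polyconvex, for which* (c) *holds at level $1$ but $f$ is not prox-regular at $0$ for $0$. In particular* (a) *and* (b) *fail at every positive level. Problem (1.9) with $v=0$ has nonzero solutions $u_k\in C^\infty(\overline\Omega)$ tending to $0$ in $H^1_0$.*

Earlier uniqueness theorems impose restrictions of three kinds. John [8] requires the competing equilibria to have uniformly small strain; see also Spector and Spector [16]. Knops and Stuart [10] and Taheri [17] need no smallness, but require a star-shaped domain, affine boundary values and no load. Zhang [18] and the recent work [19] identify the solution given by the implicit function theorem with the unique minimizer. The elementary inequality (2.6) below is of this third kind.

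Variational convexity requires more, because every critical point of low energy must be accounted for, and its gradient may be large on a small set. For general strongly quasiconvex integrands the Euler–Lagrange equation alone does not suffice, by Müller and Šverák [12], and no general regularity theory for stationary points is available [7]. For large data, uniqueness can fail even on a ball [20]. Multiple equilibria on annuli are known from the twist maps of [13], but those do not accumulate at the affine state.

The proof of Theorem 1 shows that the energy of unwanted solutions would concentrate on sets of vanishing area, and that the limit would act like a network of stretched strings. The boundary can only push on such a network, so the network can stay taut only around a hole.

The difficult point is to rule out compression in the limit, which is done in Lemma 2. The theorems of Alberti [1] and De Philippis and Rindler [4] would do this for the singular part of the limit measure. Here, however, the concentration may be diffuse and the limit absolutely continuous. We use an extremal argument over all concentrating sequences, and finish with the strong constancy argument of Allard [2], also used in [4]. The averaging involved combines the maximal-function truncation of Acerbi and Fusco with mollification at a variable scale, as in Schoen and Uhlenbeck. Related compensation effects for cone-valued fields are studied in [6].

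Three questions are left open: whether (1.3) is necessary, whether every multiply connected domain carries a counterexample, and whether $\mathcal K$ can be removed from the Corollary.

## 2 Proving the theorems

### The counterexample

Write $F\in\mathbb R^{4\times2}$ as a pair $(F_1,F_2)$ of $2\times2$ blocks. Fix a smooth convex function $\theta:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$ and has $\theta'=1$ on $[1,\infty)$. For constants $\varepsilon\in(0,\frac1{10})$ and $M,K>0$, to be chosen, set
$$\begin{gathered}\Psi(F)=\sum_{j=1}^2\Big(\sqrt{\varepsilon^2+|F_j|^2+2\det F_j}-\det F_j-1\Big)+\varepsilon|F|^2+\theta(|F|^2-M),\\ W(F)=\tfrac12|F|^2+K\theta(\Psi(F)).\end{gathered} \tag{2.1}$$

The quadratic form $|F_j|^2+2\det F_j$ is nonnegative. Hence $\Psi+\det F_1+\det F_2$ is convex, and $W-\frac12|F|^2$ is polyconvex. The function $\Psi$ has bounded Hessian and tends to infinity with $|F|$, which gives (1.1). Since $W$ depends only on the numbers $|F_j|^2$ and $\det F_j$, it satisfies (1.3) with $\Lambda=0$. Finally $W\ge\frac12|F|^2$, with equality near $0$, so (c) holds at level $1$.

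For $p,q\in\mathbb R^2$ let $\Psi[p,q]$ and $W[p,q]$ be the values at $F_j=\operatorname{diag}(p_j,q_j)$. Put $\mathbf 1=(1,1)$ and
$$\Psi_0[p,q]=\sum_j\big(|p_j+q_j|-p_jq_j-1\big)\ \ge\ (q-\mathbf 1)\cdot(\mathbf 1-p). \tag{2.2}$$
Equality holds when both sums $p_j+q_j$ are nonnegative. Also $\Psi_0<0$ when all $|p_j|,|q_j|<1$.

We first construct a loop $q^*$, based at $0$, that winds once around $\mathbf 1$ and has $\sup\Psi_0[\dot q^*,q^*]<0$. For $z=q-\mathbf 1$ and $e=z/|z|$, consider the differential equation
$$\dot z=\mathbf 1+\tfrac32Re+\tfrac14e .$$
The angular component of the velocity is at least $\frac32-\sqrt2>0$. A solution therefore completes a turn in finite time, during which $|z|$ changes by a bounded factor. Start on the segment $(0,\mathbf 1)$, so close to $\mathbf 1$ that $|z|\le0.4$ throughout one turn. Then $\dot q_j>-0.6$ and $q_j\ge0.6$, so $\Psi_0[\dot q,q]=-|z|/4$. Join both ends to $0$ along that segment, with velocity $\pm\frac12\mathbf 1$. This gives $q^*$.

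Choose $M$ large and then $\varepsilon$ small, so that $\sup\Psi[\dot q^*,q^*]<0$. For $|q-\mathbf 1|\le\varepsilon/4$ and every $p$, (2.2) gives
$$\Psi[p,q]\ \ge\ \varepsilon\big(|p|^2+|q|^2-\tfrac14(\sqrt2+|p|)\big)\ \ge\ \varepsilon. \tag{2.3}$$

In polar coordinates $(r,\alpha)$, for an integer $k\ge2$ and $q\in H_0^1((0,k\log2);\mathbb R^2)$, let $u$ be the map with the two blocks
$$\frac rk\,q_j(k\log r)\,(\cos k\alpha,\sin k\alpha),\qquad j=1,2. \tag{2.4}$$
Up to rotations on both sides, the blocks of $\nabla u$ are $\operatorname{diag}(p_j,q_j)$ with $p=\dot q+q/k$. Hence
$$f(u)=\frac{2\pi}k I_k(q),\qquad I_k(q)=\int_0^{k\log2}e^{2t/k}\,W[\dot q+q/k,\,q]\,dt .$$

Extend $q^*$ by zero. For large $k$ the term containing $K$ vanishes along $q^*$, so $I_k(q^*)\le C_0$ with $C_0$ independent of $k$ and $K$. In general the integrand of $I_k$ is at least $\frac14(|\dot q|^2+|q|^2)+K\theta(\Psi)$. By (2.3), a path that reaches $\mathbf 1$ has $I_k\ge\frac\varepsilon4\sqrt{K\theta(\varepsilon)}$. Fix $K$ so that this exceeds $C_0$.

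Now minimize $I_k$ over the paths that avoid $\mathbf 1$ and wind once around it. A minimizing sequence has a subsequence converging weakly in $H^1$ and uniformly. Since $W[p,q]$ is nonnegative and convex in $p$, lower semicontinuity gives $I_k\le C_0$ for the limit. The limit therefore avoids $\mathbf 1$, keeps the winding number, and is a minimizer. The class of paths is open, so the minimizer solves the Euler–Lagrange equation. It is smooth up to the endpoints, because $W[p,q]$ is smooth and uniformly convex in $p$.

Let $u_k$ be the corresponding map (2.4). Each block of $DW(F)$ is a linear combination of $F_j$ and $\operatorname{cof}F_j$. It follows that the $j$th block of $\operatorname{div}DW(\nabla u_k)$ is
$$r^{-1}\big(\partial_r(rW_{p_j})-kW_{q_j}\big)(\cos k\alpha,\sin k\alpha).$$
This vanishes by the Euler–Lagrange equation just obtained. Thus $u_k\ne0$ is a smooth solution with zero load, and $\frac12\|\nabla u_k\|^2\le f(u_k)\le2\pi C_0/k$.

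To see that $0\in\widehat\partial f(u_k)$, put $\beta=K\theta'(\Psi(F))$. The convexity properties of (2.1) give
$$W(F+P)\ge W(F)+DW(F)\cdot P+\tfrac12|P|^2-\beta(\det P_1+\det P_2).$$
Take $F=\nabla u_k$ and $P=\nabla\varphi$ with $\varphi\in H^1_0$, and integrate the determinants by parts:
$$f(u_k+\varphi)-f(u_k)\ \ge\ \tfrac12\|\nabla\varphi\|^2-C_k\|\varphi\|\,\|\nabla\varphi\|\ \ge\ -C_k'\|\varphi\|_X^2 .$$
The last step is Ehrling's lemma for $H^1_0\Subset L^2\subset X$.

So $(u_k,0)$ lies in any given localization (1.6) once $k$ is large. Prox-regularity, applied with $u'=0$, would give $f(u_k)\le C\|u_k\|^2$ with $C$ independent of $k$. But $|u_k|\le\frac2k|\nabla u_k|$ by (2.4), so $f(u_k)\ge\frac{k^2}8\|u_k\|^2>0$. This proves Theorem 2.

### Reduction of Theorem 1 to an isolation property

If (a) holds, the subgradient inequality for the $s$-convex function $\widehat f$, together with (1.7), gives (b). If (b) holds, apply (1.8) to the pair $(0,0)$ and to $u'(x)=\lambda\varphi((x-x_0)/\lambda)$, with $x_0\in\Omega$ and $\lambda$ small. Both sides scale by $\lambda^2$, and (c) follows.

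From now on assume (c). By density, (1.4) holds for compactly supported $H^1$ maps. From (1.1) and Taylor's formula, for $|B-A|\le1$,
$$|G_B(P)|+|D_BG_B(P)|\le C|P|^2,\qquad |DG_B(P)|+|D_BDG_B(P)|\le C|P|, \tag{2.5}$$
where an unmarked $D$ differentiates in $P$.

Applying (1.4) to $t\varphi$ and letting $t\to0$ shows that the operator $-\operatorname{div}(D^2W(A)\nabla\,\cdot)$ is coercive on $H_0^1$, hence strongly elliptic. We use two standard facts about its Dirichlet problem on a smooth domain [5, Chapters 5 and 7]. It defines an isomorphism from $C^{2,1/2}\cap H^1_0$ onto $C^{1/2}$. Its $H^1_0$ solution with right side $\operatorname{div}Z$ satisfies $\|\nabla\varphi\|_{L^{3/2}}\le C\|Z\|_{L^{3/2}}$, by duality with the $L^3$ estimate.

By the implicit function theorem, for $v$ small in $C^{1/2}$ problem (1.9) has a solution $u_v$ that depends continuously on $v$ and satisfies $\|u_v\|_{C^{2,1/2}}\le C\|v\|_{C^{1/2}}$. Put $B=A+\nabla u_v$. By (1.9), (1.4) and (2.5), every $\varphi\in H^1_0$ satisfies
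$$E(\varphi):=f(u_v+\varphi)-f(u_v)-\langle v,\varphi\rangle=\int_\Omega G_B(\nabla\varphi)\ \ge\ \Big(\frac s2-C\|v\|_{C^{1/2}}\Big)\|\nabla\varphi\|^2. \tag{2.6}$$
The task is to exclude all other points of low energy that have $v$ as a subgradient.

Call $\varphi\in H^1(U;\mathbb R^N)$ a *$\delta$-solution* on an open set $U$ if it comes with fields $S,T,b$ such that
$$\begin{gathered}\operatorname{div}S=0,\qquad \operatorname{div}T=b\qquad\text{in }U,\\ |S-DG(\nabla\varphi)|\le\delta|\nabla\varphi|,\qquad |T-G(\nabla\varphi)I+\nabla\varphi^{\mathsf T}S|+|b|\le\delta|\nabla\varphi|^2 .\end{gathered} \tag{2.7}$$
Divergences are taken by rows, in the sense of distributions. The notion is preserved by the rescaling $\varphi\mapsto\varphi(x+r\,\cdot)/r$ for $r\le1$. A $\delta$-solution on $\Omega$ is *admissible* if $\varphi\in H^1_0$ and
$$\int_\Omega(T\cdot\nabla\xi+b\cdot\xi)\le0\quad\text{for all smooth vector fields }\xi\text{ with }\xi\cdot\nu\ge0\text{ on }\partial\Omega. \tag{2.8}$$

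We claim that *if $v\in\widehat\partial f(u_v+\varphi)$, then $\varphi$ is an admissible $\delta$-solution with $\delta=C\|v\|_{C^{1/2}}$.* Take
$$S=DG_B(\nabla\varphi),\qquad T=G_B(\nabla\varphi)I-\nabla\varphi^{\mathsf T}S,\qquad b_i=D_BG_B(\nabla\varphi)\cdot\partial_iB. \tag{2.9}$$
The inequalities in (2.7) follow from (2.5). Since $0$ is a regular subgradient of $E$ at $\varphi$, additive variations give $\operatorname{div}S=0$.

Next extend $\varphi$ by zero, and let $\Phi_t$ be the flow of a compactly supported smooth field $\xi$ with $\xi\cdot\nu\ge0$ on $\partial\Omega$. For $t\ge0$ the flow maps the complement of $\Omega$ into itself, so $\varphi\circ\Phi_t\in H^1_0$. Moreover
$$\|\varphi\circ\Phi_t-\varphi\|_X\le C\|\varphi\circ\Phi_t-\varphi\|=O(t).$$
The right derivative of $E(\varphi\circ\Phi_t)$ at $0$ is therefore nonnegative. Change variables and differentiate under the integral, as (2.5) permits. The derivative equals $-\int(T\cdot\nabla\xi+b\cdot\xi)$. This proves (2.8), and fields $\pm\xi$ supported in $\Omega$ give $\operatorname{div}T=b$.

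Theorem 1 will follow from the next statement, whose proof takes three lemmas.

**Proposition** (isolation). *Assume (1.1), (1.3) and* (c), *and let $\Omega$ be simply connected. There is $\eta_0>0$ such that every admissible $\eta_0$-solution with $\|\nabla\varphi\|\le\eta_0$ is zero.*

### Concentrating energy is under tension

Let $\mathbb D$ be the open unit disc. A *dilute sequence* on $U$ consists of $\delta_k$-solutions $\varphi_k$, with $\delta_k\to0$, and numbers $m_k>0$ such that
$$h_k=\nabla\varphi_k/\sqrt{m_k}\quad\text{is bounded in }L^2(U)\text{ and tends to }0\text{ in }L^1(U).$$
Along a subsequence, $|h_k|^2$ and $T_k/m_k$ converge weakly* to measures $\mu$ and $\mathsf T$. We call $(\mu,\mathsf T)$ a *dilute limit*. By (2.7), $|\mathsf T|\le C\mu$ with $C$ depending only on $W$, and $\operatorname{div}\mathsf T=0$ in $U$.

**Lemma 1.** *In every dilute limit on $\mathbb D$, the measure $\mathsf T$ is symmetric and $\operatorname{tr}\mathsf T\ge s\mu$. The same holds on all of $\mathbb R^2$ when $U=\Omega$, $\varphi_k\in H^1_0$, and all fields are extended by zero.*

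*Proof.* In the first case subtract from $\varphi_k$ its mean. In both cases the planar Sobolev inequality gives
$$\|\varphi_k\|\le C\|\nabla\varphi_k\|_{L^1}=o(\sqrt{m_k}).$$
Let $\zeta$ be a smooth function with compact support in $\mathbb D$, respectively in $\mathbb R^2$. Test each row of $\operatorname{div}S_k=0$ with each component of $\zeta\varphi_k$. This shows that
$$S_k\nabla\varphi_k^{\mathsf T}/m_k\ \rightharpoonup\ 0. \tag{2.10}$$

Differentiating (1.3) gives $(P^{\mathsf T}DG(P))\cdot R=(DG(P)P^{\mathsf T})\cdot\Lambda$. With (2.7) and (2.10), this yields $\mathsf T\cdot R=0$, which is symmetry.

Let $\gamma$ be a weak* limit of $G(\nabla\varphi_k)/m_k$. The trace of (2.10) gives $\operatorname{tr}\mathsf T=2\gamma$. Apply (1.4) to $\zeta\varphi_k$ with $0\le\zeta\le1$. We have $\nabla(\zeta\varphi_k)=\zeta\nabla\varphi_k+o(\sqrt{m_k})$ in $L^2$, and (2.5) gives $|G(\zeta P)-\zeta^2G(P)|\le C\zeta(1-\zeta)|P|^2$. Hence
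$$\int\zeta^2\,d\gamma+C\int\zeta(1-\zeta)\,d\mu\ \ge\ \frac s2\int\zeta^2\,d\mu .$$
Letting $\zeta$ decrease to the indicator of a compact set proves $\gamma\ge\frac s2\mu$. $\square$

**Lemma 2.** *In every dilute limit on $\mathbb D$, the measure $\mathsf T$ is positive semidefinite.*

*Proof.* Let $\Gamma\ge1$ be the least constant such that $|\mathsf T|\le\Gamma\operatorname{tr}\mathsf T$ for all dilute limits on $\mathbb D$. It is finite by Lemma 1. A symmetric $2\times2$ matrix satisfies $|M|^2=(\operatorname{tr}M)^2-2\det M$, so it suffices to prove $\Gamma=1$. Suppose that $\Gamma>1$, and consider the closed convex cone
$$\mathcal C=\{M=M^{\mathsf T}:\ |M|\le\Gamma\operatorname{tr}M\}.$$

*Step 1: some dilute limit has $\mathsf T=M_0\,dx$, with $M_0$ constant, $\operatorname{tr}M_0=1$ and $|M_0|=\Gamma$.*

For any dilute limit write $\tau=\operatorname{tr}\mathsf T$ and $\mathsf T=M\tau$. Then $\tau$-almost every $x$ is a Lebesgue point of $M$ and has arbitrarily small radii with
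$$0<\tau(\overline B(x,r))\le8\,\tau(\overline B(x,r/2)).$$
Indeed, where this fails one has $\tau(\overline B(x,r))=O(r^3)$, and such points form a $\tau$-null set.

By the definition of $\Gamma$, we can choose dilute limits and such points $x_j$ at which the values $M_j$ of the density converge to a matrix $M_0$ with $|M_0|=\Gamma$. Rescale a sufficiently small disc of the above kind about $x_j$ to $\mathbb D$. Multiply the numbers $m_k$ by a constant, so that the closed disc has $\tau$-mass one. This produces dilute limits $\mathsf T_j$, with traces $\tau_j$, for which
$$|\mathsf T_j-M_j\tau_j|(\mathbb D)\le1/j,\qquad \tau_j(\tfrac12\overline{\mathbb D})\ge\tfrac18 .$$
By Lemma 1 their generating sequences satisfy $\limsup_k\|h_k\|^2\le1/s$.

Weak* convergence is metrizable on bounded sets, so a diagonal choice gives a dilute limit $\mathsf T=M_0\tau$ with $\tau\ne0$. Since $\Gamma>1$, we have $\det M_0<0$. The equation $0=\operatorname{div}\mathsf T=M_0\nabla\tau$ then makes $\tau$ a multiple of Lebesgue measure. A last normalization completes Step 1.

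Fix a sequence generating this limit, and write $T_k,b_k$ for $T_k/m_k,b_k/m_k$. Thus $T_k\rightharpoonup M_0$ and $b_k\to0$ in $L^1$. Also $T_k\to0$ in measure, because $|T_k|\le C|h_k|^2$.

*Step 2: averaging at a variable scale.*

Let $\mathcal G_k\subset\mathbb R^2$ be the closed set on which the Hardy–Littlewood maximal function of $|h_k|^2\mathbb 1_{\mathbb D}$ is at most $L$. By the maximal inequality we can fix $L$, independently of $k$, so that the complement of $\mathcal G_k$ has at most half the area of $\frac14\mathbb D$. For $\varepsilon\in(0,\frac12)$ put
$$r_k(x)=\varepsilon\operatorname{dist}(x,\mathcal G_k).$$
Then $r_k\le\varepsilon/4$ and $|\nabla r_k|\le\varepsilon$. For $|y|\le1$ the map $x\mapsto x+r_k(x)y$ is bi-Lipschitz, with Jacobian in $[1-\varepsilon,1+\varepsilon]$.

Fix a probability density $\omega\in C_c^\infty(\mathbb D)$. On $\mathbb D'=\frac34\mathbb D$ define
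$$\overline T_k(x)=\int\omega(y)\,T_k(x+r_k(x)y)\,dy,$$
$$\widetilde T_k(x)=\int\omega(y)\,T_k(x+r_k(x)y)\operatorname{cof}\big(I+y\otimes\nabla r_k(x)\big)\,dy .$$
The second field is an average of Piola transforms of $T_k$. Changing variables for each $y$ gives
$$\begin{gathered}\|\widetilde T_k-\overline T_k\|_{L^1(\mathbb D')}\le C\varepsilon,\qquad \|\operatorname{div}\widetilde T_k\|_{L^1(\mathbb D')}\le\|b_k\|_{L^1},\\ \Big|\int\zeta(\overline T_k-T_k)\Big|\le C_\zeta\,\varepsilon\quad\text{for }\zeta\in C_c^\infty(\mathbb D').\end{gathered} \tag{2.11}$$
The constants are independent of $k$ and $\varepsilon$.

We claim that, for fixed $\varepsilon$,
$$\operatorname{dist}(\overline T_k,\mathcal C)\to0\quad\text{in }L^1(\mathbb D'). \tag{2.12}$$
On $\mathcal G_k$ we have $\overline T_k=T_k$, which is bounded there by $CL$ and tends to zero in measure. For $x\notin\mathcal G_k$, comparison with a disc centered at a nearest point of $\mathcal G_k$ shows that the mean of $|h_k|^2$ over $B(x,r_k(x))$ is at most $4L/\varepsilon^2$. So $\overline T_k$ is uniformly bounded, and it suffices to prove convergence in measure.

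Let $a_k(x)$ be the mean of $|h_k|$ over $B(x,r_k(x))$. The same change of variables gives $\|a_k\|_{L^1(\mathbb D'\setminus\mathcal G_k)}\le2\|h_k\|_{L^1}\to0$. If convergence in measure failed, then along a subsequence there would be points $x_k\in\mathbb D'\setminus\mathcal G_k$ with
$$a_k(x_k)\to0,\qquad \operatorname{dist}(\overline T_k(x_k),\mathcal C)\ge c>0 .$$
Rescale $B(x_k,r_k(x_k))$ to $\mathbb D$, keeping the same $m_k$. The result is a new dilute sequence. If $\mathsf T'$ is a limit of it, then along a subsequence
$$\overline T_k(x_k)\to\int\omega\,d\mathsf T'.$$
This matrix lies in $\mathcal C$, by Lemma 1 and the definition of $\Gamma$. The contradiction proves (2.12).

*Step 3: the averaged fields align with $M_0$.*

Let $\varepsilon=\varepsilon_k\to0$ so slowly that (2.12) still holds. Let $N_k$ be the pointwise projection of $\overline T_k$ onto $\mathcal C$, and put $t_k=\operatorname{tr}N_k\ge0$. By (2.11) and (2.12), $N_k\to M_0$ and $t_k\to1$ in distributions on $\mathbb D'$.

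The linear function $\ell(M)=\Gamma^2\operatorname{tr}M-M\cdot M_0$ is nonnegative on $\mathcal C$ and vanishes at $M_0$. Hence $\ell(N_k)\to0$ in $L^1_{\rm loc}$. Since $|N_k|\le\Gamma t_k$,
$$|N_k-t_kM_0|^2\le2t_k\,\ell(N_k).$$
The Cauchy–Schwarz inequality now gives $N_k-t_kM_0\to0$ in $L^1_{\rm loc}$, and therefore $\widetilde T_k-t_kM_0\to0$ in $L^1_{\rm loc}$. Take divergences and invert $M_0$ to obtain
$$\nabla t_k=\operatorname{div}Z_k+z_k,\qquad Z_k,z_k\to0\ \text{ in }L^1_{\rm loc}(\mathbb D').$$

*Step 4: strong constancy.*

Take $\chi\in C_c^\infty(\mathbb D')$ equal to $1$ on $\frac14\mathbb D$. Then $\nabla(\chi t_k)=\operatorname{div}(\chi Z_k)+z_k'$, where the $z_k'$ are bounded in $L^1$ and have a common compact support. Hence
$$\chi t_k=\Delta^{-1}\operatorname{div}\operatorname{div}(\chi Z_k)+\Delta^{-1}\operatorname{div}z_k' .$$
The second term is a convolution with a locally integrable kernel, so it is precompact in $L^1_{\rm loc}$. The first term is thus a locally integrable function. It tends to zero in distributions. It also tends to zero in measure, by the weak $(1,1)$ Calderón–Zygmund estimate applied to its mollifications.

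The second term therefore converges to $\chi$ in distributions, and so in $L^1_{\rm loc}$. We conclude that $t_k\to1$ in measure on $\frac14\mathbb D$.

But $\overline T_k=T_k$ on $\mathcal G_k$, so $t_k\mathbb 1_{\mathcal G_k}\to0$ in measure. Since $\mathcal G_k$ covers at least half of $\frac14\mathbb D$, this is a contradiction. Hence $\Gamma=1$. $\square$

### The role of simple connectedness

**Lemma 3.** *If $\Omega$ is simply connected, there is a smooth vector field $\xi$ on $\overline\Omega$ with $\operatorname{sym}\nabla\xi\ge\frac12I$ everywhere and $\xi\cdot\nu>0$ on $\partial\Omega$.*

*Proof.* With the shortest-path distance $d_\Omega$, the closure of a smooth Jordan domain is a CAT(0) space [3]. In such a space, half the squared distance to a point is $1$-strongly convex along unit-speed geodesics. Fix $x_0\in\Omega$ and put $p=\frac12d_\Omega(x_0,\cdot)^2$. Then $p$ has bounded gradient, and $p-\frac12|x|^2$ is convex on every convex subset of $\Omega$. At a point $x\ne x_0$ of differentiability,
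$$\nabla p(x)=d_\Omega(x_0,x)\,e(x),$$
where $e(x)$ is the final unit direction of the shortest path from $x_0$ to $x$.

Extend $\nu$ to a smooth field that agrees near $\partial\Omega$ with the gradient of the signed distance. We claim that $\liminf e(x)\cdot\nu(x)\ge0$ as $x\to\partial\Omega$.

Otherwise there are points $x$ arbitrarily near $\partial\Omega$ with $e\cdot\nu(x)\le-c<0$. Followed backward from such a point, the shortest path is straight until it meets $\partial\Omega$, at a point $z$ with $e\cdot\nu(z)<0$. Let $z_-$ and $z_+=z+te$ be the points of the path at distance $t$ before and after $z$. Since the boundary is smooth,
$$|z_+-z_-|=(1+o(1))\,d_\Omega(z_+,z_-)=2t+o(t)\quad\text{as }t\to0 .$$
Together with $|z_--z|\le t$, this forces $z_-=z-te+o(t)$. That point lies outside $\overline\Omega$, which proves the claim.

For small $h>0$, mollify $p$ at scale $h^2$ and compose with $x\mapsto x-h\nu(x)$. The resulting function $p_h$ is smooth near $\overline\Omega$ and has $D^2p_h\ge(1-Ch)I$. By the claim, $\nabla p_h\cdot\nu\ge-o(1)$ on $\partial\Omega$ as $h\to0$. Fix $\kappa>0$ with $\kappa|\nabla\nu|\le\frac14$ on $\overline\Omega$. Then $\xi=\nabla p_h+\kappa\nu$ has the required properties for small $h$. $\square$

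*Proof of the Proposition.* If it fails, there are admissible $\delta_k$-solutions $\varphi_k\ne0$ with $\delta_k\to0$ and $m_k=\|\nabla\varphi_k\|^2\to0$. By (1.1),
$$|DG(P)-D^2W(A)P|\le C\min\{|P|,|P|^2\}\le C|P|^{4/3}.$$
The equation $\operatorname{div}S_k=0$ and the $L^{3/2}$ estimate therefore give
$$\|\nabla\varphi_k\|_{L^{3/2}}\le C\big(\delta_k\sqrt{m_k}+m_k^{2/3}\big)=o(\sqrt{m_k}).$$
So the sequence is dilute. This is the place where smallness of the energy is used.

Extend all fields by zero, and take a limit $(\mu,\mathsf T)$ on $\mathbb R^2$. It is supported in $\overline\Omega$, and $\mu(\overline\Omega)=1$. From (2.8),
$$\int_{\overline\Omega}\nabla\xi\cdot d\mathsf T\le0\quad\text{whenever }\xi\cdot\nu\ge0\text{ on }\partial\Omega. \tag{2.13}$$
By Lemma 1, $\mathsf T$ is symmetric and $\operatorname{tr}\mathsf T\ge s\mu$. By Lemma 2, applied to small discs, $\mathsf T$ is positive semidefinite in $\Omega$.

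It remains to examine the part of $\mathsf T$ carried by $\partial\Omega$. Let $d$ be the signed distance, and choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=0$ and $\chi'(0)=1$. For any smooth field $w$ and small $a>0$, both fields $\pm a\chi(d/a)w$ are allowed in (2.13). As $a\to0$, their gradients converge boundedly to $\pm w\otimes\nu$ on $\partial\Omega$ and to zero elsewhere. Hence $\mathsf T\nu=0$ on $\partial\Omega$. A singular symmetric $2\times2$ matrix with nonnegative trace is positive semidefinite. So $\mathsf T$ is positive semidefinite on all of $\overline\Omega$.

The field of Lemma 3 now gives
$$0\ \ge\ \int\nabla\xi\cdot d\mathsf T\ \ge\ \tfrac12\operatorname{tr}\mathsf T(\overline\Omega)\ \ge\ \tfrac s2,$$
which is impossible. $\square$

### Completion of the proofs

Fix $s'\in(0,s)$. By (1.4), $f(u)<\rho$ implies $\|\nabla u\|^2<2\rho/s$. The Proposition and the claim preceding it therefore give $\rho,\eta_1>0$ such that
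$$v\in\widehat\partial f(u),\quad f(u)<\rho,\quad\|v\|_{C^{1/2}}<\eta_1\qquad\Longrightarrow\qquad u=u_v. \tag{2.14}$$
Put $\mathcal X=X$ and $\mathcal V=\{v\in X^*:\|v\|_{C^{1/2}}<\eta_1\}$. Reduce $\eta_1$ so that, for $v\in\mathcal V$, we have $f(u_v)<\rho$ and the coefficient in (2.6) is at least $s'/2$.

Weak convergence in $X^*$ implies convergence in $C^{1/2}$, and $u_v$ depends continuously on $v$. So (2.14) extends from $\widehat\partial f$ to $\partial f$. Conversely, $v\in\widehat\partial f(u_v)$ by (2.6). Hence
$$\mathcal L=\{(u_v,v):v\in\mathcal V\}.$$

Define $\widehat f=\infty$ off $H^1_0$, and on $H^1_0$ put
$$\widehat f(u)=\sup_{v\in\mathcal V}\Big\{f(u_v)+\langle v,u-u_v\rangle+\frac{s'}2\|\nabla(u-u_v)\|^2\Big\}.$$
Each function under the supremum has weakly compact sublevel sets in $H^1_0$, so $\widehat f$ is closed on $X$. It is $s'$-convex, because subtracting $\frac{s'}2\|\nabla u\|^2$ leaves a supremum of affine functions. By (2.6), $\widehat f\le f$, with equality at each $u_v$. For $v\in\mathcal V$, the formula then shows that $u_v$ is the only minimizer of $\widehat f-\langle v,\cdot\rangle$. Thus $v\in\partial\widehat f(u)$ exactly when $u=u_v$. This establishes (1.7) and proves Theorem 1.

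For the Corollary, choose a smooth cutoff $0\le\chi\le1$ with compact support in $GL^+(2)$, invariant under rotations on both sides and equal to $1$ near $\mathcal K$. Put
$$\widetilde W=\chi W+(1-\chi)|F|^2 .$$
This integrand satisfies (1.1), and it satisfies (1.3) at $A=I$ with $\Lambda=R$.

Let $F^-$ be the anticonformal part of $F$, so that $|F^-|^2=\frac12|F|^2-\det F$. This is at most $\min\{|F|^2,\operatorname{dist}^2(F,SO(2))\}$, so $\widetilde W(F)\ge c'|F^-|^2$ for some $c'>0$. Moreover $I^-=0$, and
$$\|\nabla\varphi\|^2=2\|(\nabla\varphi)^-\|^2\quad\text{for }\varphi\in H_0^1. \tag{2.15}$$
Since $\widetilde W(I)=0$ and $D\widetilde W(I)=0$, it follows that $\widetilde W$ satisfies (c).

For small $\eta$, the implicit function theorem gives a solution $\bar y$ with the prescribed data and $\|\bar y-\mathrm{id}\|_{C^{2,1/2}}\le C\eta$. Its gradient lies in $\mathcal K$, and its energy is $O(\eta^2)$, hence less than $\eta$.

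Let $y$ be any solution in the stated class, and put $\varphi=y-\bar y$ and $B=\nabla\bar y$. By (2.15), $\|\nabla\varphi\|^2\le C\eta$. Form the fields (2.9) for $\widetilde W$. The equations for $y$ and $\bar y$ give $\operatorname{div}S=0$, and the chain rule gives $\operatorname{div}T=b$. So $\varphi$ is a $C\eta$-solution.

On $\partial\Omega$ the matrix $\nabla\varphi$ has the form $a\otimes\nu$, and therefore
$$T\nu=\big(W(\nabla y)-W(B)-DW(\nabla y)\cdot\nabla\varphi\big)\,\nu .$$
The segment from $B$ to $\nabla y$ stays in $GL^+(2)$, because the determinant is affine along it. Rank-one convexity of $W$ makes the coefficient of $\nu$ nonpositive. The divergence theorem then gives (2.8). For small $\eta$ the Proposition applies and yields $y=\bar y$. $\square$

## References

[1] Alberti, G., "Rank one property for derivatives of functions with bounded variation," *Proc. Roy. Soc. Edinburgh A* **123** (1993), 239–274.

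[2] Allard, W.K., "An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled," *Proc. Sympos. Pure Math.* **44** (1986), 1–28.

[3] Bishop, R.L., "The intrinsic geometry of a Jordan domain," *Int. Electron. J. Geom.* **1** (2008), 33–39.

[4] De Philippis, G., and Rindler, F., "On the structure of $\mathcal A$-free measures and applications," *Ann. of Math.* **184** (2016), 1017–1039.

[5] Giaquinta, M., and Martinazzi, L., *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed., Edizioni della Normale, 2012.

[6] Guerra, A., Raiţă, B., and Schrecker, M., "Compensation phenomena for concentration effects via nonlinear elliptic estimates," *Ars Inveniendi Analytica* (2024).

[7] Guerra, A., and Tione, R., "Stationary points of conformally invariant polyconvex energies," arXiv:2606.10586 (2026).

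[8] John, F., "Uniqueness of non-linear elastic equilibrium for prescribed boundary displacements and sufficiently small strains," *Comm. Pure Appl. Math.* **25** (1972), 617–634.

[9] Khanh, P.D., Khoa, V.V.H., Mordukhovich, B.S., and Phat, V.T., "Variational and strong variational convexity in infinite-dimensional variational analysis," arXiv:2309.13779 (2023).

[10] Knops, R.J., and Stuart, C.A., "Quasiconvexity and uniqueness of equilibrium solutions in nonlinear elasticity," *Arch. Rational Mech. Anal.* **86** (1984), 233–249.

[11] Morrey, C.B., "Quasi-convexity and the lower semicontinuity of multiple integrals," *Pacific J. Math.* **2** (1952), 25–53.

[12] Müller, S., and Šverák, V., "Convex integration for Lipschitz mappings and counterexamples to regularity," *Ann. of Math.* **157** (2003), 715–742.

[13] Post, K.D.E., and Sivaloganathan, J., "On homotopy conditions and the existence of multiple equilibria in finite elasticity," *Proc. Roy. Soc. Edinburgh A* **127** (1997), 595–614.

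[14] Rockafellar, R.T., "Variational convexity and the local monotonicity of subgradient mappings," *Vietnam J. Math.* **47** (2019), 547–561.

[15] Rockafellar, R.T., "Variational convexity and prox-regularity," version of 18 March 2024.

[16] Spector, D.E., and Spector, S.J., "Uniqueness of equilibrium with sufficiently small strains in finite elasticity," *Arch. Rational Mech. Anal.* **233** (2019), 409–449.

[17] Taheri, A., "Quasiconvexity and uniqueness of stationary points in the multi-dimensional calculus of variations," *Proc. Amer. Math. Soc.* **131** (2003), 3101–3107.

[18] Zhang, K., "Energy minimizers in nonlinear elastostatics and the implicit function theorem," *Arch. Rational Mech. Anal.* **114** (1991), 95–117.

[19] "Gårding inequalities, uniqueness and full regularity for small data," arXiv:2612.29790 (2026).

[20] "Non-uniqueness of smooth equilibria for the pure displacement problem of strictly polyconvex elasticity on a ball," arXiv:2612.37925 (2026).
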